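\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ols}{\textsc{ols}}
\newcommand{\gls}{\textsc{gls}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{What it costs to ignore dependencies\\ when the variances are capped}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiens showed that ordinary least squares (\ols) is minimax among generalized
least squares (\gls) estimates when the error covariance matrix ranges over a
ball in any induced matrix norm. The least favourable member of the ball has no
correlations, only inflated variances. We ask how much of this result remains
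when the variances are at most $\sigma^2$ and the norm is at most $k\sigma^2$.
The response is correctly specified with $p$ parameters, loss is a weighted
trace of the covariance matrix of the estimate, and all leverages are at most
$h$. The answer now depends on the norm. For the spectral norm we find exactly
the worst ratio of the maximum loss of \ols\ to that of the minimax \gls\
estimate; for $k>1$ it equals one if and only if $kh\le1$. For the maximum row
sum norm, with integer $k\ge2$, the same condition limits the ratio only to
$(1/4+o(1))\sqrt p$, and this is attained as $p$ grows through powers of four.
For $p\ge3$ we determine, up to universal constants, the largest excess of this
ratio over one at each value of $kh\le1$. For fixed $k$ the worst ratio tends to
one if and only if $h^{1/p}\to0$.
\end{abstract}

\section{Introduction and summary}

An investigator fitting a regression model often has a fair idea of the
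precision of a single observation, and very little idea of which observations
are correlated with which. They may have been processed in batches that nobody
recorded. The choice is then between ordinary least squares (\ols) and
generalized least squares (\gls) with a precision matrix chosen to guard against
the worst case.

Wiens (2025), using a lemma from Wiens (2024), gave a strong argument for \ols.
Suppose that the error covariance matrix $C$ is restricted only by
$\|C\|_M\le\eta^2$, for some induced matrix norm. Then any loss which increases
in the Loewner ordering is largest at $C=\eta^2I_n$, and \ols\ is minimax by the
Gauss--Markov Theorem. Neither the design nor the choice of norm matters. The
argument covers any subclass which contains $\eta^2I_n$.

The last requirement is restrictive. If the errors have variance $\sigma^2$ and
may be strongly correlated within batches of size $k$, we need
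$\eta^2=k\sigma^2$. The least favourable errors then have $k$ times the variance
that the investigator believes possible. In this article we exclude them, by
adding the constraint that no variance exceeds $\sigma^2$, and we determine how
far the minimaxity of \ols\ extends. Our measure is the ratio of the maximum
loss of \ols\ to that of the minimax \gls\ estimate, for weighted trace losses.
We maximize it over designs with $p$ parameters and leverages at most $h$.

For the spectral norm the outcome is reassuring. If $kh\le1$ then \ols\ remains
exactly minimax. Beyond this threshold it need not be, and Theorem~\ref{th:E}
gives the worst ratio in closed form. Its largest value is $(1+\sqrt k)^2/4$.

For the maximum row sum norm, which limits the total correlation of each
observation with the others, small leverages give much less protection. Take
$k\ge2$ to be an integer and $p\ge3$. With $k$ fixed, the full factor
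$(1+\sqrt k)^2/4$ is approached as $p\to\infty$ whenever $\log(1/h)=o(p)$. The
ratio tends to one only if $h^{1/p}\to0$, and its excess over one is then of
order $(kh)^{2/p}$. Since $h\ge p/n$, no sample size which is polynomial in $p$
makes a leverage bound sufficient. When $k$ may vary, the ratio can be as large
as about $\sqrt p/4$ even though $kh\le1$. Theorems~\ref{th:fixed}
and~\ref{th:all} show that the constant $1/4$ cannot be improved, and give the
order of the worst excess at every value of $kh\le1$. In \S\ref{sec:mis} we show
that splitting replicates, which makes \ols\ minimax in the misspecified models
of Wiens (2025), does not remove these losses.

The classical efficiency bounds of Bloomfield and Watson (1975) and Knott (1975)
answer a different question. They compare \ols\ with the best estimate for one
known $C$, and require the eigenvalues of $C$ to be bounded away from zero.
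Closer to our setting, Cocci and Plagborg-M{\o}ller (2021) derive minimax weights
for a scalar parameter when the variances are known and the correlations are
unrestricted. This corresponds to $k\ge n$, while the theorem of Wiens
corresponds to $k=1$. Small maximum leverage is the familiar condition of Huber
(1973) for the asymptotic normality of \ols. Several of our tools come from
coding theory, and are credited where they are used.

\section{A preliminary lemma}\label{sec:lemma}

Let $y=X\theta+\varepsilon$, where $X$ is $n\times p$ of rank $p$ and
$\varepsilon$ has mean zero and covariance matrix $C$. The leverages are the
diagonal elements of $H=X(X'X)^{-1}X'$. A precision matrix $P\succ0$ gives the
\gls\ estimate $Ly$, with $L=(X'PX)^{-1}X'P$. For \ols\ we write
$L_0=(X'X)^{-1}X'$. We set $\sigma^2=1$ and, for $k\ge1$ and an induced norm
$\|\cdot\|_M$, let $C$ range over
\begin{equation*}
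\cC_M(k)=\{C\succeq0\mid \|C\|_M\le k\text{ and }c_{ii}\le1\text{ for all }i\}.
\end{equation*}
The two norms of main interest are the largest eigenvalue $\|C\|_E$, and
$\|C\|_\infty=\max_i\sum_j|c_{ij}|$. By symmetry the latter equals $\|C\|_1$.

For a non-zero weight matrix $W\succeq0$, the maximum loss of $Ly$ is
\begin{equation*}
\cL(L)=\max_{C\in\cC_M(k)}\tr(WLCL').
\end{equation*}
For $0<h\le1$ we study
\begin{equation}\label{ratio}
R_M(p,k,h)=\sup\frac{\cL(L_0)}{\cL(L)}.
\end{equation}
The supremum is over $n$, over all $X$ with leverages at most $h$, over $W$, and
over all \gls\ estimates $Ly$.

For a matrix $A$ with $n$ columns, put $\|A\|_F=\{\tr(AA')\}^{1/2}$ and
\begin{equation*}
\cN(A)=\max_{C\in\cC_M(k)}\{\tr(ACA')\}^{1/2}.
\end{equation*}
Being a maximum of seminorms, $\cN$ obeys the triangle inequality. If
$A=W^{1/2}L$ then $AH=W^{1/2}L_0$, and the ratio in (\ref{ratio}) is
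$\{\cN(AH)/\cN(A)\}^2$. Our problem is thus to see how much an orthogonal
projection can increase $\cN$.

\begin{lemma}\label{lem:basic}
(i) The \gls\ estimates are exactly the estimates $Ly$ with $LX=I_p$.

\noindent(ii) For every induced norm and every $A$, we have
$\|A\|_F\le\cN(A)\le\sqrt k\,\|A\|_F$ and
\begin{equation}\label{reflect}
\cN(AH)\le\tfrac12\cN(A)+\tfrac12\sqrt k\,\|A\|_F .
\end{equation}
Hence $R_M(p,k,h)\le(1+\sqrt k)^2/4$.
\end{lemma}

\begin{proof}
(i) Any \gls\ estimate has $LX=I_p$. Conversely, if $LX=I_p$ then
$P=L'L+(I_n-XL)'(I_n-XL)$ is positive definite and $X'P=L$.

(ii) The class contains $I_n$, and its members satisfy $C\preceq kI_n$ because
no eigenvalue exceeds an induced norm. The latter observation is the one behind
the lemma of Wiens (2024). For (\ref{reflect}), write
$AH=\frac12A+\frac12A(2H-I_n)$ and note that $2H-I_n$ is orthogonal.
\end{proof}

The proofs of the three theorems below are in the appendix.

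\section{Minimax efficiency under a spectral bound}

Put $h^*=(1+k^{-1/2})/2$.

\begin{theorem}\label{th:E}
For all $p\ge1$ and real $k>1$,
\begin{equation*}
R_E(p,k,h)=
\begin{cases}
1, & 0<h\le1/k,\\[2pt]
\bigl\{h+\sqrt{(k-1)h(1-h)}\bigr\}^2, & 1/k\le h\le h^*,\\[2pt]
(1+\sqrt k)^2/4, & h^*\le h\le1.
\end{cases}
\end{equation*}
If $kh\le1$, then \ols\ is minimax among \gls\ estimates over $\cC_E(k)$ for
every loss $\Phi(LCL')$ with $\Phi$ non-decreasing in the Loewner ordering.
\end{theorem}

The middle expression increases strictly from $1$ to $(1+\sqrt k)^2/4$, so the
threshold $1/k$ is exact. Below it, a least favourable covariance matrix is
$kH$. This does as much harm to \ols\ as $kI_n$, and it does so through
correlations rather than through large variances. For a design with equal
leverages the condition is simply $n\ge kp$.

\section{Minimax efficiency under a row sum bound}

The matrix $kH$ can have absolute row sums far above $k$, and so need not belong
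to $\cC_\infty(k)$. If the columns of $A$ are $a_1,\dots,a_n$, then
$\tr(ACA')=\sum_{i,j}c_{ij}a_i'a_j$. To bring this near $k\|A\|_F^2$ under a row
sum bound, Nature must find, for most columns, others which are nearly equal to
them up to sign. In high dimensions the statistician may be able to prevent this.

\subsection{Bounds on the ratio}

In this section $k\ge2$ is an integer and $t=kh\le1$, so that $R_E=1$. Define
\begin{equation}\label{d}
d=d(p,t)=\text{the largest integer in $[1,p]$ with }(ep/d)^{d-1}\le1/t .
\end{equation}
Thus $d$ stays bounded if $t$ is at least a fixed negative power of $p$, and
$d=p$ if $t\le e^{-p}$. We write $c_1,c_2,c_3$ for positive universal constants.

\begin{theorem}\label{th:fixed}
Let $p\ge3$, let $k\ge2$ be an integer, and let $t=kh\le1$.

\noindent(i) We have
\begin{equation}\label{two-sided}
c_1\,t^{2/p}\le R_\infty(p,k,h)-1\le c_2\,t^{2/p}\sqrt{p/d}.
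\end{equation}
In particular the excess is of exact order $t^{2/p}$ when $t\le e^{-p}$.

\noindent(ii) With $\mu=\{2\log(8p^2/h)/p\}^{1/2}$,
\begin{equation*}
R_\infty(p,k,h)\ge\frac{(1+\sqrt k)^2}{4\{1+(k-1)\mu\}} .
\end{equation*}
\end{theorem}

Fix $k$ and consider any sequence of such pairs $(p,h)$. By (i), $R_\infty\to1$
if and only if $h^{1/p}\to0$. By (ii) and Lemma~\ref{lem:basic},
$R_\infty\to(1+\sqrt k)^2/4$ if $p\to\infty$ and $h^{1/p}\to1$. In that case the
leverage bound is asymptotically of no help.

To see how well the condition $kh\le t$ protects \ols\ whatever the value of $k$,
put
\begin{equation*}
R^*(p,t)=\sup_{k=2,3,\dots}R_\infty(p,k,t/k).
\end{equation*}
For this quantity the upper bound in (\ref{two-sided}) has the right order
everywhere.

\begin{theorem}\label{th:all}
(i) For all $p\ge3$ and $0<t\le1$,
\begin{equation*}
c_3\,t^{2/p}\sqrt{p/d}\le R^*(p,t)-1\le c_2\,t^{2/p}\sqrt{p/d}.
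\end{equation*}
(ii) For each fixed $t\in(0,1]$,
\begin{equation*}
\limsup_{p\to\infty}\frac{R^*(p,t)}{\sqrt p}=\frac14,
\end{equation*}
and $1/4$ is the limit along the powers of four.
\end{theorem}

\begin{remark}\label{rem:other}
The upper bounds extend to the other criteria considered by Wiens (2025). We have
$p(\det\Sigma)^{1/p}=\inf\tr(W\Sigma)$ over the convex set
$\{W\succ0\mid\det W\ge1\}$, and by the minimax theorem this infimum commutes
with the maximum over $C$. Hence they hold for the loss $(\det LCL')^{1/p}$. The
largest eigenvalue is a maximum over weights $W=vv'$, and here more is true. The
proof of the upper bound in (\ref{two-sided}) uses $p$ only as the number of rows
of $A$, and we may take $A$ to be $v'L$ with two zero rows appended. For this
criterion the ratio is therefore at most $1+\sqrt3\,c_2t^{2/3}$, whatever $p$ may
be.
\end{remark}

\subsection{Unfavourable designs}

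The lower bounds come from three families of designs, all with $W=I_p$ and
without an intercept. We write $J_k=1_k1_k'$.\medskip

\noindent\textbf{Example 1: Nearly orthogonal directions.} Let $\cZ$ consist of
$m$ unit vectors in $\R^p$, with $\sum_{z\in\cZ}zz'=(m/p)I_p$ and
$|z'\tilde z|\le\mu\le1$ for distinct members. Let $w\in\R^k$ be the unit vector
bisecting the angle between $(1,0,\dots,0)'$ and $1_k$. Then $w_1^2=h^*$ and
$(1_k'w)^2=kh^*$. For each $z$, give $X$ the $k$ rows $w_1z',\dots,w_kz'$. Then
$X'X=(m/p)I_p$ and the leverages are at most $p/m$.

If $C$ has a block $J_k$ for each direction, the loss of \ols\ is $(p^2/m)kh^*$.
Consider instead the estimate which uses only the first observation in each
direction. Its non-zero columns are $pz/(mw_1)$. Since
$c_{ii}+(k-c_{ii})\mu\le1+(k-1)\mu$, its maximum loss is at most
$(p^2/m)\{1+(k-1)\mu\}/h^*$. As $k(h^*)^2=(1+\sqrt k)^2/4$, we obtain
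\begin{equation}\label{frame}
R_\infty(p,k,p/m)\ge\frac{(1+\sqrt k)^2}{4\{1+(k-1)\mu\}}.
\end{equation}

When $p$ is a power of four, $\R^p$ contains $p/2+1$ orthonormal bases such that
vectors from different bases have inner products $\pm p^{-1/2}$ (Cameron and
Seidel, 1973; Calderbank et al., 1997). Their union has $m=p(p/2+1)$ and
$\mu=p^{-1/2}$. For instance, take $p=64$ and $k=16$. The leverages are at most
$1/33$, so that \ols\ is exactly minimax over $\cC_E(16)$. Over $\cC_\infty(16)$
its maximum loss is at least $50/23\approx2.17$ times the minimax loss.\medskip

\noindent\textbf{Example 2: A factorial with replicated axial points.} Suppose
that $k\le2^p/p$. Take one observation at each point of $\{-1,1\}^p$, and $\ell$
observations at each row of $\sqrt p\,I_p$. Here $\ell$ is the least multiple of
$k$ with $p\ell\ge2^p$. Then $n=2^p+p\ell\le3\cdot2^p$, $X'X=nI_p$, and all
leverages equal $p/n$. Blocks $J_k$ among the replicates, with the remaining
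errors uncorrelated, give
\begin{equation}\label{axial}
\cL(L_0)\ge\frac{p\ell\cdot kp}{n^2}\ge\frac{kp}{6\cdot2^p}.
\end{equation}
The competing estimate discards the axial observations. Lemma~\ref{lem:cube} in
the appendix limits the harm that can be done to it.\medskip

\noindent\textbf{Example 3: Close pairs at well separated sites.} Let $\cZ$ be a
well separated set which fills a spherical shell, and put
$G=\sum_{z\in\cZ}zz'$. For a small $\delta>0$, take $m=\lceil k/2\rceil$
observations at each of the points $(1\pm\delta)G^{-1}z$. Let $L_\beta$ have the
corresponding columns
\begin{equation}\label{pairs}
\frac{(1\pm\beta)z}{2m(1+\delta\beta)}.
\end{equation}
Then $L_\beta X=I_p$, and $\beta=\delta$ gives \ols. For small $\beta$, Nature's
best reply is to correlate the observations within each site. Differences within
a site are then relatively precise, and it pays to take $\beta>\delta$. The gain
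is of the order of the squared spacing of the sites, which explains the exponent
$2/p$.

\begin{remark}
In all three examples the matrices used against \ols\ have unit diagonals. The
lower bounds of Theorems~\ref{th:fixed} and~\ref{th:all} therefore also hold when
the variances are known and equal, so that only the correlations are in doubt.
\end{remark}

\begin{remark}
Our values of $c_1,c_2,c_3$ are far from sharp. For a prescribed large $k$ and
$t>e^{-p}$ we do not determine the order of $R_\infty$ in all three arguments.
The proof of Theorem~\ref{th:all}(i) takes $k$ near $t2^p/p$, and that of
Theorem~\ref{th:all}(ii) takes $k$ near $tp/2$.
\end{remark}

\section{Misspecified response models}\label{sec:mis}

Wiens (2025) also treats responses $f'(x)\theta+\psi(x)$ on a finite design space
$\chi$, where $\sum_\chi f(x)\psi(x)=0$ and $\sum_\chi\psi^2(x)\le\tau^2$. Loss
is the integrated mean squared prediction error (\textsc{imspe}). Its variance
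term involves only $C$, and its remaining terms involve only $\psi$. Its maximum
is therefore
\begin{equation}\label{imspe}
\cL(L)+\tau^2\mathcal I_1(L),\qquad\text{with }W=\sum_{x\in\chi}f(x)f'(x).
\end{equation}
The bias term $\mathcal I_1$ is finite and depends neither on $\tau$ nor on the
class of covariance matrices. Wiens proves that \ols\ minimizes $\mathcal I_1$ if
the design is uniform on its support. Replacing replicates by clusters of
distinct points thus makes \ols\ minimax in his setting. With capped variances
this conclusion too depends on the norm.

\begin{corollary}
(i) If a design is uniform on its support and its leverages are at most $1/k$,
then for every $\tau$, \ols\ minimizes the maximum \textsc{imspe} over $\cC_E(k)$
among \gls\ estimates.

\noindent(ii) Let $r<R_\infty(p,k,h)$. There are a design space, a design with no
replicates and leverages at most $h$, and a value $\tau>0$, for which the maximum
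\textsc{imspe} of \ols\ over $\cC_\infty(k)$ exceeds $r$ times that of a \gls\
estimate.
\end{corollary}

\begin{proof}
(i) By Theorem~\ref{th:E} and the result just quoted, \ols\ minimizes both terms
of (\ref{imspe}).

(ii) Choose $X,W,L$ with $\cL(L_0)>r\cL(L)$. Appending $p$ zero rows to $X$, and
$p$ zero columns to $L$, changes neither loss. By continuity the inequality
survives small changes in $X$ and $W$, if $L$ is replaced by $(LX)^{-1}L$. First
change the new rows to a small multiple of $I_p$, which makes every leverage
strictly less than $h$. Then make all rows distinct, and make $W$ positive
definite. Let $f(x)=x$, and let $\chi$ consist of the rows of $X$ and those of
$(\lambda W-X'X)^{1/2}$. For large $\lambda$ these points are distinct, and the
weight matrix in (\ref{imspe}) is $\lambda W$. Now take $\tau$ small.
\end{proof}

\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}
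\renewcommand{\theequation}{A.\arabic{equation}}

The Euclidean length of a vector $a$ is written $|a|$.

\begin{proof}[Proof of Theorem~\ref{th:E}]
If $kh\le1$ then $kH\in\cC_E(k)$. For every \gls\ matrix $L$ and every
$C\in\cC_E(k)$,
\begin{equation*}
L(kH)L'=k(X'X)^{-1}\succeq L_0CL_0'.
\end{equation*}
This proves the first case and the final assertion.

Let $1/k\le h\le h^*$. Then $H/h\in\cC_E(k)$, so that $\|AH\|_F^2\le h\,\cN(A)^2$.
For $0\le a\le1/2$,
\begin{equation*}
\|AH-aA\|_F^2=(1-2a)\|AH\|_F^2+a^2\|A\|_F^2\le\{(h-a)^2+h(1-h)\}\,\cN(A)^2 .
\end{equation*}
Hence
\begin{equation*}
\cN(AH)\le a\,\cN(A)+\sqrt k\,\|AH-aA\|_F
\le\Bigl[a+\sqrt k\,\{(h-a)^2+h(1-h)\}^{1/2}\Bigr]\cN(A).
\end{equation*}
Take $a=h-\{h(1-h)/(k-1)\}^{1/2}$. The conditions $h\ge1/k$ and $h\le h^*$ give
$a\ge0$ and $a\le1/2$ respectively. The bracket becomes
$h+\sqrt{(k-1)h(1-h)}$, as required.

For the reverse inequality let $p=1$ and $m\ge\max(k,1/h)$. Take
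\begin{equation*}
X'=\bigl(\sqrt h,\ \sqrt{(1-h)/m}\;1_m'\bigr),\qquad
v'=\bigl(1,\ \sqrt{(k-1)/m}\;1_m'\bigr).
\end{equation*}
The leverages are at most $h$, and $vv'\in\cC_E(k)$. At $C=vv'$ the variance of
\ols\ is $\{\sqrt h+\sqrt{(k-1)(1-h)}\}^2$. The estimate $y_1/\sqrt h$ has maximum
variance $1/h$. This gives the stated ratio. For general $p$ take the direct sum
of $p$ copies, with $W=I_p$.

At $h=h^*$ the ratio equals the upper bound of Lemma~\ref{lem:basic}. The third
case follows since $R_E$ is non-decreasing in $h$.
\end{proof}

Theorems~\ref{th:fixed} and~\ref{th:all} rest on three further lemmas. The first
two supply Nature with replies to a given estimate. For $v$ uniform on the unit
sphere of $\R^p$ and an integer $1\le j\le p$, put
\begin{equation*}
\gamma_j=E\,v_1^{2j}=\frac{1\cdot3\cdots(2j-1)}{p(p+2)\cdots(p+2j-2)},\qquad
\mu_j=\gamma_j^{1/(2j)}.
\end{equation*}
The numerator is at least $j!\ge(j/e)^j$ and the denominator is at most $(3p)^j$.
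Thus
\begin{equation}\label{muj}
\mu_1=p^{-1/2},\qquad 1\le\mu_j^{-2}\le9p/j .
\end{equation}
For unit vectors $u_i\in\R^p$ and weights $w_i\ge0$ we have the inequality
\begin{equation}\label{welch}
\sum_{i,l}w_iw_l(u_i'u_l)^{2j}\ge\gamma_j\Bigl(\sum_iw_i\Bigr)^2 ;
\end{equation}
see Welch (1974) and Sidel'nikov (1974). It is the Cauchy--Schwarz inequality for
the tensors $\sum_iw_iu_i^{\otimes2j}$ and $E\,v^{\otimes2j}$: their inner product
is $\gamma_j\sum_iw_i$, and the second has squared length $\gamma_j$. We combine
it with entrywise powers of a Gram matrix, as in Alon (2003), and with a diagonal
scaling in the manner of Sinkhorn (1964).

\begin{lemma}\label{lem:power}
Let $0<\epsilon<1$ and $m\ge k\mu_j^{1-2j}/\epsilon^2$. If
$a_1,\dots,a_m\in\R^p$ have lengths at least $\alpha\ge0$, there is an
$m\times m$ matrix $C\in\cC_\infty(k)$ with
\begin{equation*}
\sum_{i,l}c_{il}\,a_i'a_l\ge(1-\epsilon)\mu_j\,km\,\alpha^2 .
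\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Put $u_i=a_i/|a_i|$ and $g_{il}=|u_i'u_l|^{2j-1}$. The
function $k\sum_i\log w_i-\frac12\sum_{i,l}g_{il}w_iw_l$ attains its maximum on
$(0,1]^m$. At a maximizer, $w_i\sum_lg_{il}w_l\le k$, with equality if $w_i<1$.
Define
\begin{equation*}
c_{il}=w_iw_l(u_i'u_l)^{2j-1}.
\end{equation*}
By the Schur product theorem $C\succeq0$, and so $C\in\cC_\infty(k)$. Let $V$ be
the left side of (\ref{welch}). Then $\sum c_{il}a_i'a_l\ge\alpha^2V$, term by
term.

If more than $\epsilon m$ of the weights equal one, then (\ref{welch}) gives
$V\ge\gamma_j\epsilon^2m^2\ge\mu_jkm$. Otherwise at least $(1-\epsilon)m$ rows of
$C$ have absolute sum $k$. H\"older's inequality and (\ref{welch}) then give
\begin{equation*}
(1-\epsilon)km\le\sum_{i,l}|c_{il}|\le V^{1-1/(2j)}\Bigl(\sum_iw_i\Bigr)^{1/j}
\le V/\mu_j . \qedhere
\end{equation*}
\end{proof}

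The next proof is a greedy argument of a kind which is standard for Euclidean
matching; see Snyder and Steele (1990).

\begin{lemma}\label{lem:cluster}
Let $p\ge3$. Let finitely many vectors $a_i\in\R^p$ have lengths at most $b$, and
put $T=\sum_i|a_i|^2$. There are disjoint groups $g$, each of $k$ indices, with
\begin{equation*}
\frac1k\sum_g\Bigl|\sum_{i\in g}a_i\Bigr|^2\ge T-112\,(kb^2)^{2/p}\,T^{1-2/p}.
\end{equation*}
\end{lemma}

\begin{proof}
The difference between $T$ and the left side is the within-groups sum of squares,
plus the squared lengths of the ungrouped vectors. Call this the deficit.

Consider first $m$ vectors of length at most $\lambda$. For $x\le\lambda$, the
ball of radius $\lambda$ can be covered by at most $(3\lambda/x)^p$ balls of
radius $x$. Hence, whenever $q\ge k$ vectors remain ungrouped, some $k$ of them
lie in a ball of radius $3\lambda(k/q)^{1/p}$. (This is trivial if that radius
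exceeds $\lambda$.) Make these a group, whose sum of squares about its mean is at
most $9k\lambda^2(k/q)^{2/p}$, and repeat. The deficit is at most
\begin{equation*}
9k\lambda^2\sum_{1\le i\le m/k}i^{-2/p}+\min(m,k)\lambda^2
\le28k\lambda^2(m/k)^{1-2/p}=28(k\lambda^2)^{2/p}(m\lambda^2)^{1-2/p},
\end{equation*}
where we used $1/(1-2/p)\le3$.

Now apply this separately to the $m_l$ vectors with lengths in
$(\lambda_l/2,\lambda_l]$, where $\lambda_l=2^{-l}b$ and $l\ge0$. We have
$\sum_lk\lambda_l^2\le4kb^2$ and $\sum_lm_l\lambda_l^2\le4T$. H\"older's
inequality bounds the total deficit by $112(kb^2)^{2/p}T^{1-2/p}$.
\end{proof}

The third lemma limits Nature's replies on a factorial design. It uses the
symmetrization behind the linear programme of Delsarte (1973), and is close in
spirit to the limitations of that programme found by Navon and Samorodnitsky
(2005). Norms and expectations refer to the uniform distribution on $\{-1,1\}^p$.
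We use the inequality of Bonami (1970): a polynomial $\phi$ of degree at most $j$
on this set satisfies $\|\phi\|_4\le3^{j/2}\|\phi\|_2$.

\begin{lemma}\label{lem:cube}
Let $\Lambda=2^p/k$, and let $j$ be an integer with $1\le j\le p/2$ and
$\binom pj\ge\Lambda^2$. Every $C\in\cC_\infty(k)$ indexed by $\{-1,1\}^p$
satisfies
\begin{equation*}
\sum_{x,z}c_{xz}\,x'z\le7k\,2^p\sqrt{jp}.
\end{equation*}
\end{lemma}

\begin{proof}
Averaging $C$ over sign changes and permutations of the coordinates preserves
both the sum and membership of $\cC_\infty(k)$. We may thus assume that
$c_{xz}=\phi(x_1z_1,\dots,x_pz_p)/\Lambda$, for a symmetric function $\phi$. The
sum then equals $k2^pE(\phi s)$, where $s(x)=\sum_ix_i$.

Expand $\phi=\sum_S\hat\phi_S\prod_{i\in S}x_i$. The row sum bound says that
$\|\phi\|_1\le1$. The eigenvalues of $C$ are $k\hat\phi_S$, so $\hat\phi_S\ge0$.
The bound on the diagonal says that $\sum_S\hat\phi_S\le\Lambda$.

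Let $\phi_2$ consist of the terms with $j\le|S|\le p-j$. By symmetry each of its
coefficients is at most $\Lambda/\binom pj\le1/\Lambda$. Hence
$\|\phi_2\|_2^2\le1$, and $\phi_1=\phi-\phi_2$ has $\|\phi_1\|_1\le2$.

Now $\phi_1$ is the sum of two orthogonal parts. One is a polynomial of degree
less than $j$, and the other is $x_1\cdots x_p$ times such a polynomial. Bonami's
inequality gives $\|\phi_1\|_4^2\le2\cdot3^j\|\phi_1\|_2^2$. H\"older's inequality
gives $\|\phi_1\|_2^3\le\|\phi_1\|_1\|\phi_1\|_4^2$. Together these yield
$\|\phi_1\|_2\le4\cdot3^j$, and so $\|\phi\|_2\le5\cdot3^j$.

By Hoeffding's inequality, for $\lambda>0$,
\begin{equation*}
E(|s|-\lambda)_+^2\le\int_0^\infty4u\,e^{-(\lambda+u)^2/(2p)}\,du
\le4p\,e^{-\lambda^2/(2p)}.
\end{equation*}
With $\lambda=3\sqrt{jp}$ we conclude that
\begin{equation*}
E(\phi s)\le\lambda\|\phi\|_1+\|\phi\|_2\,\|(|s|-\lambda)_+\|_2
\le3\sqrt{jp}+10\sqrt p\,(3e^{-9/4})^j\le7\sqrt{jp}. \qedhere
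\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $A=W^{1/2}L$ have columns $a_i\in\R^p$. We use repeatedly that
$\cC_\infty(k)$ is closed under direct sums, and under replacing a set of rows and
the corresponding columns by zeros.\medskip

\noindent\emph{Step 1: an upper bound of order $\sqrt{p/d}$.} Fix $j$ and
$\epsilon$ as in Lemma~\ref{lem:power}, and put
$m=\lceil k\mu_j^{1-2j}/\epsilon^2\rceil\le2k\mu_j^{1-2j}/\epsilon^2$. Arrange the
columns by decreasing length and cut them into consecutive blocks of size $m$,
the last possibly incomplete. Write $A=A_1+A_2$, where $A_1$ agrees with $A$ on
the first block and is zero elsewhere.

Let $\alpha_l$ be the least length in the $l$th complete block. The squared
lengths in the next block sum to at most $m\alpha_l^2$. Applying
Lemma~\ref{lem:power} to each complete block gives
\begin{equation}\label{tail}
\cN(A)^2\ge(1-\epsilon)\mu_jk\sum_lm\alpha_l^2\ge(1-\epsilon)\mu_jk\,\|A_2\|_F^2 .
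\end{equation}

Let $H_1$ be $H$ with the rows and columns outside the first block replaced by
zeros. Each row of $H$ has squared length at most $h$, so
$\|H_1\|_\infty\le\sqrt{mh}$. Since $kh\le1$, the matrix
$kH_1/\max(1,\sqrt{mh})$ belongs to $\cC_\infty(k)$. Hence
\begin{equation}\label{head}
\cN(A_1H)^2\le k\|A_1H\|_F^2=k\tr(AH_1A')\le\max(1,\sqrt{mh})\,\cN(A)^2 .
\end{equation}
Apply (\ref{reflect}) to $A_2$, and use $\cN(A_2)\le\cN(A)$, (\ref{tail}) and
(\ref{head}). As $\cN(AH)\le\cN(A_1H)+\cN(A_2H)$, we obtain
\begin{equation}\label{master}
R_\infty(p,k,h)^{1/2}\le\frac32+\Bigl(\frac{2t\mu_j^{1-2j}}{\epsilon^2}\Bigr)^{1/4}
+\frac1{2\sqrt{(1-\epsilon)\mu_j}} .
\end{equation}

Take $\epsilon=1/2$ and $j=\lceil d/4\rceil$. Then $j-1\le(d-1)/4$ and
$9p/j\le36p/d\le(ep/d)^4$. By (\ref{muj}) and (\ref{d}),
\begin{equation*}
t\mu_j^{2-2j}\le t(9p/j)^{j-1}\le t(ep/d)^{d-1}\le1 .
\end{equation*}
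The right side of (\ref{master}) is then at most
$(3/2+8^{1/4}+2^{-1/2})\mu_j^{-1/2}<4\mu_j^{-1/2}$. Therefore
\begin{equation}\label{coarse}
R_\infty(p,k,h)\le16/\mu_j\le96\sqrt{p/d}.
\end{equation}

\noindent\emph{Step 2: the upper bound in (i).} Put $\Delta=112(4p^2t)^{2/p}$. For
$p\ge3$ we have $(4p^2)^{2/p}\le11$, and so $\Delta\le1232\,t^{2/p}$. If
$\Delta>1/6$, then $t^{2/p}$ exceeds a universal constant and (\ref{coarse})
suffices. Assume then that $\Delta\le1/6$. This implies $4p^2t\le1$, and hence
$pt\le\Delta$.

Scale $A$ so that $\|AH\|_F=1$, and let $a_i^0$ be the columns of $AH$. Since
$AH=(AH)H$, we have $|a_i^0|\le\sqrt h$. Also $\sum_ia_i'a_i^0=\tr(AHA')=1$. Call
$a_i$ long if $|a_i|>b=2p\sqrt h$, and short otherwise. Let $S$ be the sum of the
lengths of the long columns, and $T$ the sum of the squared lengths of the short
ones. Using $|a_i|^2\ge2a_i'a_i^0-|a_i^0|^2$ for the short columns, we get
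\begin{equation}\label{budget}
T+2\sqrt h\,S\ge2\sum_ia_i'a_i^0-1=1 .
\end{equation}

Divide the long columns into groups of size $k$, at most one of them incomplete.
On each group let $C$ be the Gram matrix of the vectors $a_i/|a_i|$. If the
lengths in a group sum to $S_g$, then by (\ref{welch}) with $j=1$ the group
contributes at least $S_g^2/p$ to $\tr(ACA')$. For a complete group $S_g\ge kb$,
so that $S_g^2/p\ge2k\sqrt h\,S_g$. For the incomplete group,
$S_g^2/p\ge2k\sqrt h\,S_g-kpt$ by completing the square.

On the short columns use blocks $J_k$ for the groups of Lemma~\ref{lem:cluster}.
Here $kb^2=4p^2t$, and $T^{1-2/p}\le1+T$. Adding the contributions and using
(\ref{budget}),
\begin{equation*}
\cN(A)^2/k\ge T-\Delta(1+T)+2\sqrt h\,S-pt
\ge(1-\Delta)(T+2\sqrt h\,S)-2\Delta\ge1-3\Delta .
\end{equation*}
Since $\cN(AH)^2\le k$, the ratio is at most $1/(1-3\Delta)\le1+6\Delta$. As
$d\le p$, this completes the upper bound.\medskip

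\noindent\emph{Step 3: the lower bound in (i).} We use Example 3, with
\begin{equation*}
s=\tfrac14(t/32)^{1/p},\qquad\delta=s/8 .
\end{equation*}
Let $\cZ$ be a maximal subset of the shell $1/2\le|z|\le1$ such that
$|z\pm\tilde z|\ge s$ for distinct members. The balls of radius $s$ centred at
the points $\pm z$ cover the shell. For a unit vector $v$, the ball with centre
$3v/4$ and radius $1/4$ lies in the shell. By comparing volumes, it meets at least
$(4s)^{-p}=32/t$ of the covering balls. Their centres have inner products at
least $1/4$ with $v$, and so come from distinct members of $\cZ$. Hence
$G\succeq(2/t)I_p$. Since $X'X=2m(1+\delta^2)G^{-1}$, the leverages are
\begin{equation*}
\frac{(1\pm\delta)^2\,z'G^{-1}z}{2m(1+\delta^2)}\le\frac t{2m}\le\frac tk=h .
\end{equation*}

Let $0\le\beta\le s/4$. For observation $i$, at site $z_i$, let
$a_i=(1\pm\beta)z_i$ be the numerator in (\ref{pairs}), and put
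$\pi_i=|a_i|^2-2\beta^2|z_i|^2\ge0$. If $i$ and $l$ are observations at different
design points, then
\begin{equation*}
|a_i\pm a_l|^2\ge2\beta^2(|z_i|^2+|z_l|^2).
\end{equation*}
Indeed, within a site the smaller of the two distances is $2\beta|z_i|$, and
between sites both are at least $s-2\beta\ge2\beta$. It follows that
$|a_i'a_l|\le(\pi_i+\pi_l)/2$. For the $m$ observations $l$ at the same design
point as $i$, we have instead $a_i'a_l=(\pi_i+\pi_l)/2+2\beta^2|z_i|^2$. Every
$C\in\cC_\infty(k)$ has $|c_{il}|\le1$, and so
\begin{equation*}
\sum_{i,l}c_{il}\,a_i'a_l\le\sum_i\bigl(k\pi_i+2m\beta^2|z_i|^2\bigr)
=2m\{k+(2m-k)\beta^2\}\sum_{z\in\cZ}|z|^2 .
\end{equation*}
Equality holds when $C$ has, at each site, the block
\begin{equation*}
\begin{pmatrix}J_m&\rho J_m\\ \rho J_m&J_m\end{pmatrix},\qquad
\rho=k/m-1\in[1/2,1],
\end{equation*}
and this $C$ belongs to $\cC_\infty(k)$. Thus $\cL(L_\beta)$ is proportional to
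$(1+\omega\beta^2)/(1+\delta\beta)^2$, where $\omega=(2m-k)/k\in[0,1/3]$.
Comparing $\beta=\delta$, which is \ols, with $\beta=2\delta$ gives
\begin{equation*}
R_\infty(p,k,h)\ge\frac{1+\omega\delta^2}{1+4\omega\delta^2}\cdot
\frac{(1+2\delta^2)^2}{(1+\delta^2)^2}
\ge\frac{(1+2\delta^2)^2}{(1+\delta^2)^3}\ge1+\frac{\delta^2}2
=1+2^{-11}(t/32)^{2/p}.
\end{equation*}

\noindent\emph{Step 4: proof of (ii).} Choose $m=2^q$ in $[p^2/h,2p^2/h)$. We take
$\cZ$ to be a random regular fraction of the two-level factorial, as in the usual
construction of random linear codes. Let $g_1,\dots,g_p$ be independent and
uniform on $\{0,1\}^q$. For $u\in\{0,1\}^q$, let $z_u$ have elements
$p^{-1/2}(-1)^{u'g_i}$.

For $u\ne\tilde u$, the inner product $z_u'z_{\tilde u}$ depends only on
$u+\tilde u$ modulo $2$, and is the mean of $p$ independent random signs. By
Hoeffding's inequality, the probability that one of these inner products exceeds
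$\mu$ in absolute value is at most $2me^{-p\mu^2/2}<1/2$. The probability that two
of the $g_i$ coincide is less than $p^2/(2m)\le1/2$. So there is an outcome for
which neither happens. As the $g_i$ are then distinct,
$\sum_uz_uz_u'=(m/p)I_p$. Since $p/m\le h$, the result follows from (\ref{frame}),
with $\min(\mu,1)$ in place of $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
(i) The upper bound is that of (\ref{two-sided}). For the lower bound we first
show that
\begin{equation}\label{low}
R^*(p,t)\ge\sqrt{p/d}\,/120 .
\end{equation}
Put $x=p/d$. If $x<200$ then (\ref{low}) follows from $R^*\ge1$, so assume
$x\ge200$. The maximality of $d$ gives $1/t<(ex)^d$. Also $2p\le(ex)^d$, because
$(ep/d)^d$ increases with $d$ on $[1,p]$. Hence
\begin{equation*}
2p/t\le(ex)^{2d}\le2^p .
\end{equation*}
It follows that $k=\lfloor t2^p/p\rfloor\ge2$, and that
$\Lambda=2^p/k\le2p/t\le(ex)^{2d}$. With $j=8d\le p/2$, and since $x\ge64e$,
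\begin{equation*}
\binom pj\ge(x/8)^{8d}\ge(ex)^{4d}\ge\Lambda^2 .
\end{equation*}

Now use Example 2, whose leverages are $p/n\le p/2^p\le t/k$. The estimate which
discards the axial observations has as its non-zero columns the factorial points
divided by $2^p$. By Lemma~\ref{lem:cube}, its maximum loss is at most
$7k\sqrt{8dp}/2^p$. Comparison with (\ref{axial}) gives a ratio of at least
$\sqrt{p/d}/(42\sqrt8)$, which proves (\ref{low}).

If $\sqrt{p/d}\ge240$, then (\ref{low}) gives
$R^*-1\ge\sqrt{p/d}/240\ge t^{2/p}\sqrt{p/d}/240$. Otherwise the lower bound in
(\ref{two-sided}) gives $R^*-1\ge c_1t^{2/p}\sqrt{p/d}/240$.\medskip

\noindent(ii) Taking $j=1$ in (\ref{master}) gives, for every $\epsilon\in(0,1)$,
\begin{equation*}
R^*(p,t)^{1/2}\le\frac32+(2/\epsilon^2)^{1/4}p^{1/8}+\frac{p^{1/4}}{2\sqrt{1-\epsilon}} .
\end{equation*}
Hence the upper limit is at most $1/4$. If $p$ is a large power of four, use the
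$p/2+1$ bases of Example 1 with $k=\lfloor tp/2\rfloor$. The leverages are at most
$2/p\le t/k$, and (\ref{frame}) gives
\begin{equation*}
R^*(p,t)\ge\frac k{4(1+k/\sqrt p)}=\Bigl(\frac14+o(1)\Bigr)\sqrt p. \qedhere
\end{equation*}
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Alon, N. (2003). Problems and results in extremal combinatorics, I.
\emph{Discrete Mathematics} 273, 31--53.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares.
\emph{Biometrika} 62, 121--128.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Annales de l'Institut Fourier} 20, 335--402.

Calderbank, A. R., Cameron, P. J., Kantor, W. M. and Seidel, J. J. (1997).
$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets. \emph{Proceedings of the London Mathematical Society} 75, 436--480.

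Cameron, P. J. and Seidel, J. J. (1973). Quadratic forms over $GF(2)$.
\emph{Indagationes Mathematicae} 35, 1--8.

Cocci, M. D. and Plagborg-M{\o}ller, M. (2021). Standard errors for calibrated
parameters. arXiv:2109.08109.

Delsarte, P. (1973). An algebraic approach to the association schemes of coding
theory. \emph{Philips Research Reports Supplements} 10.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo.
\emph{Annals of Statistics} 1, 799--821.

Knott, M. (1975). On the minimum efficiency of least squares.
\emph{Biometrika} 62, 129--132.

Navon, M. and Samorodnitsky, A. (2005). On Delsarte's linear programming bounds
for binary codes. \emph{Proceedings of the 46th IEEE Symposium on Foundations of
Computer Science}.

Sidel'nikov, V. M. (1974). New bounds for densest packing of spheres in
$n$-dimensional Euclidean space. \emph{Mathematics of the USSR-Sbornik} 24,
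147--157.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and
doubly stochastic matrices. \emph{Annals of Mathematical Statistics} 35, 876--879.

Snyder, T. L. and Steele, J. M. (1990). Worst-case greedy matchings in the unit
$d$-cube. \emph{Networks} 20, 779--800.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Transactions on Information Theory} 20, 397--399.

Wiens, D. P. (2024). A note on minimax robustness of designs against correlated
or heteroscedastic responses. \emph{Biometrika} 111; arXiv:2310.00445.

Wiens, D. P. (2025). On the minimax robustness against correlation and
heteroscedasticity of ordinary least squares among generalized least squares
estimates of regression. \emph{Biometrika}, doi:10.1093/biomet/asaf025. Preprint
version: To ignore dependencies is perhaps not a sin, arXiv:2402.04530.

\endgroup
\end{document}
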